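# Choosing What to Reject in Submodular Load Balancing with Submodular Penalties: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** In submodular load balancing with submodular penalties, each of $n$ elements is rejected or assigned to one of $m$ machines, so as to minimize the maximum load plus the rejection penalty. With polynomially many value queries, the problem has no $o(\sqrt{n/\log n})$-approximation. However, the known hard instances reject nothing. We ask how hard it is to choose only the rejected set, when the accepted elements are charged their optimal makespan. For normalized nondecreasing submodular functions, we show that the optimal ratio, in the worst case over $m$, is $\Theta((n/\log n)^{1/3})$. We determine it up to a constant factor for every $m\le n$, under both the heterogeneous and the homogeneous setting. If the sets given to $k$ prescribed machines must also be output, the optimal heterogeneous ratio is $\Theta(\min\{m,((k+1)n/\log n)^{1/3},(n/\log n)^{1/2}\})$. Our algorithms are deterministic and run in polynomial time. The lower bounds hold for randomized algorithms with polynomially many queries.

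**Keywords:** load balancing; submodular penalties; admission control; partial solutions; value oracle; approximation algorithm

## 1. Introduction

Makespan minimization has been a test case for approximation algorithms since the work of Graham [1]. Bartal et al. [2] allowed jobs to be rejected for a penalty. A solution then consists of two decisions: which jobs to accept, and how to schedule them.

Svitkina and Fleischer [3] introduced submodular load balancing (SLB, for short), in which loads are nondecreasing submodular functions and nothing is rejected. Under the homogeneous setting, where all machines have the same load function, they gave a randomized $O(\sqrt{n/\log n})$-approximation. They also proved a matching lower bound, which applies even to estimating the optimal value. Under the heterogeneous setting, Goemans et al. [4] obtained the ratio $O(\sqrt n\log n)$, and [3] gives $O(\sqrt{n\log n})$. Wei et al. [5] showed that $m$ is the optimal ratio for a small number $m$ of machines. Recent results on minimizing a sum of submodular costs can be found in [6,7].

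Liu, Xing and Li [8] added a submodular rejection penalty to SLB. They obtained the ratio $m+1$ under the heterogeneous setting and $\min\{m,\lceil n/m\rceil+1\}$ under the homogeneous setting. Their lower bounds come from SLB by making rejection prohibitively expensive, so these bounds say nothing about the decision that their model adds. Moreover, their homogeneous $m$-approximation fixes the rejected set before scheduling anything. This suggests the following question.

*How well can the rejected set be chosen, if the schedule need not be produced?*

The question models a manufacturer who must answer orders at once and can plan production later. We call it the *rejection problem*. We also study the *$k$-partial problem*, in which the sets given to the first $k$ machines must be announced as well. In both problems the output is charged for its best completion, which the algorithm is not required to find. To our knowledge, neither problem has been studied, and the only previous guarantees are those for complete solutions. The difference between finding a solution and estimating its value was examined for other problems by Feige and Jozeph [9].

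Table 1 lists our results. Each bound is optimal up to a constant factor for every $m\le n$, among algorithms with a fixed polynomial query bound.

**Table 1.** Optimal ratios, where $M=(n/\log n)^{1/3}$ and $\Lambda=\log(2\max\{1,m/M\})$.

| Output | Setting | Optimal ratio |
|---|---|---|
| Rejected set | Heterogeneous | $\Theta(\min\{m,M\})$ |
| Rejected set | Homogeneous | $\Theta(\min\{m,\sqrt{n\Lambda/(m\log n)}\})$ |
| Rejected set and $k$ machines | Heterogeneous | $\Theta(\min\{m,(k+1)^{1/3}M,\sqrt{n/\log n}\})$ |

Thus rejection is polynomially hard in its own right, but polynomially easier than scheduling. For $m\ge n^{1/3+\varepsilon}$ with fixed $\varepsilon>0$, the homogeneous ratio is $\Theta(\sqrt{n/m})$. The case $k=m$ gives a deterministic $O(\sqrt{n/\log n})$-approximation for the complete heterogeneous problem, which improves on the heterogeneous bounds of [3,4] even without penalties.

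The exponent $1/3$ arises as follows. By spending about $\rho$ times the optimum on penalties, we ensure that only about $n/\rho$ elements are wrongly accepted. Elements that depend on few machines can be handled by rounding. The others can be spread over at least $\rho$ machines, so the mistakes add a load of about $n/\rho^2$. Balancing this against $\rho$ gives $n^{1/3}$. Saving the logarithm is harder, because we never learn which elements are the mistakes and so cannot sample from them as in [3]. Our main tool, Lemma 3, gives a logarithmic saving for all subsets simultaneously.

Section 2 defines the problems and proves the lower bounds. Sections 3 and 4 give the algorithms for the heterogeneous and the homogeneous setting. Section 5 concludes.

## 2. Preliminaries

Let $V$ be a set of $n$ elements. A function $f:2^V\to\mathbb R_{\ge0}$ is *polymatroid* if it satisfies the following conditions.

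- $f(\emptyset)=0$.
- $f(S)\le f(T)$ whenever $S\subseteq T$.
- $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$.

We write $f(v\mid S)=f(S\cup\{v\})-f(S)$, and $y(S)=\sum_{v\in S}y(v)$ for a vector $y$.

An instance consists of polymatroid load functions $f_1,\dots,f_m$, where $m\le n$, and a polymatroid penalty function $\pi$. All are rational-valued and given by value oracles. The instance is *homogeneous* if $f_1=\dots=f_m=f$. A partition $(R,A_1,\dots,A_m)$ of $V$ has value $\max_{i\ge1}f_i(A_i)+\pi(R)$, and $\mathrm{OPT}$ is the minimum value. We also write $f_0=\pi$ and $A_0=R$.

**Definition 1.** For $0\le k\le m$, the *$k$-partial problem* asks for sets $(R,A_1,\dots,A_k)$ that extend to a partition $(R,A_1,\dots,A_m)$. Their *cost* is the minimum value of such an extension. The case $k=0$ is the *rejection problem*.

The minimum cost is $\mathrm{OPT}$ for every $k$, and $k=m$ is the problem of [8]. Let $L(X)$ be the minimum makespan of $X\subseteq V$ on the $m$ machines. The function $L$ is nondecreasing and subadditive, and the cost of $R$ in the rejection problem is $L(V\setminus R)+\pi(R)$.

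Logarithms are to base 2. We assume that $n$ is sufficiently large, since instances of bounded size can be solved by enumeration. Put
$$\ell=\log n,\qquad M=(n/\ell)^{1/3},\qquad u=\max\{1,m/M\},\qquad \Lambda=\log(2u),$$
$$H=\min\Big\{m,\Big(\frac{(k+1)n}{\ell}\Big)^{1/3},\Big(\frac n\ell\Big)^{1/2}\Big\},\qquad G=\min\Big\{m,\Big(\frac{n\Lambda}{m\ell}\Big)^{1/2}\Big\}.$$
If $m\le M$, then $G=m$. Otherwise $G=M\sqrt{\Lambda/u}$, because $\Lambda\le u^3$. Moreover,
$$1\le\Lambda\le\min\{m,\ell\},\qquad 1/2\le G\le 2m/u.\tag{1}$$
For the bound $G\ge1/2$, note that $\log(2u)/u$ attains its minimum on $[1,n/M]$ at an endpoint.

The lower bounds use the hidden-partition technique of [3,4]. In addition to a good schedule, we hide a small set of elements that an optimal partial solution should remove.

**Lemma 1.** *Let $t$ and $\beta\le\alpha$ be positive integers with $\theta=\alpha/(t\beta)<1$. Place each element independently and uniformly in one of $V_1,\dots,V_t$. Let $g$ be a nondecreasing function, which may depend on this partition. Suppose that $g(S)\le\min\{\alpha,|S|\}$, with equality whenever $|S\cap V_i|\le\beta$ for all $i$. Then, for every fixed $S$,*
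$$\Pr[g(S)\ne\min\{\alpha,|S|\}]\le t(\theta e^{1-\theta})^\beta.$$

**Proof.** Fix $S'\subseteq S$ of size $\min\{\alpha,|S|\}$. If $|S'\cap V_i|\le\beta$ for all $i$, then $g(S)\ge g(S')=|S'|$, and equality holds. Each $|S'\cap V_i|$ is binomial with mean at most $\theta\beta$. The Chernoff bound and a union bound give the claim. □

**Theorem 1.** *Fix $c\ge1$, and consider a randomized algorithm for the rejection problem that makes at most $n^c$ queries. There is a homogeneous instance, with $f$ a matroid rank function and $\pi$ proportional to cardinality, on which its ratio is, with probability at least $1-2/n$,*

*(a) $\Omega_c(G)$, for every $m\le n$;*

*(b) at least $(1-\varepsilon)m$, if $\varepsilon>0$ is fixed and $m=o(M)$.*

**Proof.** We will choose integers $\beta\le\alpha$, with $\theta=\alpha/(m\beta)<1$, such that
$$(\theta e^{1-\theta})^\beta\le n^{-c-2},\qquad m\alpha\ge2\ell,\qquad 8m\alpha^2/n\le\beta.\tag{2}$$
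The last condition implies $4m\alpha\le n$. Take $V_1,\dots,V_m$ as in Lemma 1 and, independently, a uniformly random set $B$ of size $4m\alpha$. Define
$$f(S)=\min\Big\{\alpha,\ |S\cap B|+\sum_{i=1}^m\min\{\beta,|(S\cap V_i)\setminus B|\}\Big\},\qquad \pi(S)=\frac{2\alpha|S|}{n}.$$
The function $f$ is the rank function of a truncated partition matroid. Rejecting $B$ and giving $V_i\setminus B$ to machine $i$ shows that
$$\mathrm{OPT}\le\beta+8m\alpha^2/n.\tag{3}$$

Fix the random bits of the algorithm, and run it with $\min\{\alpha,|S|\}$ in place of $f(S)$. Its queries and its output $R$ are then fixed. By Lemma 1, the run on $f$ is identical except with probability $1/n$.

If $|R|\ge n/2$, then $\pi(R)\ge\alpha$. Otherwise, Hoeffding's inequality for sampling without replacement [10] gives
$$\Pr[|B\setminus R|<m\alpha]\le e^{-m\alpha/2}\le1/n.$$
When $|B\setminus R|\ge m\alpha$, every schedule of $V\setminus R$ gives some machine at least $\alpha$ elements of $B$. Hence the cost is at least $\alpha$ with probability at least $1-2/n$. By averaging, this also holds for one fixed instance, over the random bits alone. It remains to choose the parameters.

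(a) Let $\eta=1/(4(c+3))$. If $\eta G<1$, the claim follows because every ratio is at least 1. Otherwise put
$$\beta=\lceil(c+2)\ell/\Lambda\rceil,\qquad \alpha=\lfloor\eta G\rfloor\beta.$$
By (1), $e\theta\le2e\eta/u\le2^{-\Lambda}$ and $m\alpha\ge m\beta\ge2\ell$. Also,
$$\frac{8m\alpha^2}{n\beta}\le\frac{8m}{n}\cdot\eta^2\frac{n\Lambda}{m\ell}\cdot\frac{(c+3)\ell}{\Lambda}\le1.$$
So (2) holds, and by (3) the ratio is at least $\alpha/(2\beta)\ge\eta G/4$.

(b) We may assume $m\ge2$ and $\varepsilon\le1$. Put $\delta=\varepsilon/2$, $\beta=\lceil2(c+2)\ell/\delta^2\rceil$ and $\alpha=\lfloor(1-\delta)m\beta\rfloor$. Then $\theta e^{1-\theta}\le(1-\delta)e^\delta\le e^{-\delta^2/2}$, and
$$8m\alpha^2/n\le8(m/M)^3\beta^2/\ell=o(\beta).$$
So (2) holds, and the ratio is at least $(1-\delta-o(1))m$. □

Part (b) shows that for $m=o(M)$ the homogeneous ratio $m$ of [8] is asymptotically optimal even when only $R$ is required.

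**Theorem 2.** *Fix $c\ge1$ and let $0\le k\le m\le n$. For every randomized algorithm for the $k$-partial problem that makes at most $n^c$ queries, there is a heterogeneous instance on which its ratio is $\Omega_c(H)$ with probability at least $1-2/n$.*

**Proof.** For $k=0$, use the construction of Theorem 1(a) with $\min\{m,\lfloor M\rfloor\}$ machines. Give every further machine the load function $\alpha|S|$. No partition of value below $\alpha$ uses a further machine, so the same proof applies.

For $k\ge1$, put
$$t=\lfloor H/(c+4)\rfloor,\qquad\beta=\lceil(c+3)\ell\rceil,\qquad\alpha=\lfloor t\beta/6\rfloor,\qquad k'=\min\{k,t\}.$$
We may assume $t\ge6$, since otherwise $H=O_c(1)$. With $V_1,\dots,V_t$ as in Lemma 1, define
$$f_i(S)=\min\{\alpha,\ |S\setminus V_i|+\min\{\beta,|S\cap V_i|\}\}\qquad(1\le i\le t).$$
Let $\pi$ and the remaining load functions equal $\alpha|S|$. Then $\mathrm{OPT}\le\beta$.

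Let $B=V_1\cup\dots\cup V_{k'}$. We have $t^3\beta\le3k'n$, by the second term of $H$ if $k'=k$ and by the third if $k'=t$. Hence $\mathbb E|B|=k'n/t\ge2t\alpha$, and
$$\Pr[|B|<t\alpha]\le e^{-t\alpha/4}\le1/n.$$

Make the algorithm query $f_i(A_i)$ for $1\le i\le k'$ before it stops. Since $e\theta<1/2$, Lemma 1 shows, as in the previous proof, that all its queries to $f_1,\dots,f_t$ have the answer $\min\{\alpha,|S|\}$, except with probability $(n^c+t)t2^{-\beta}\le1/n$.

Suppose that all these answers agree and that the output has an extension of value below $\alpha$. In this extension, $R$ and all $A_i$ with $i>t$ are empty. For $i\le k'$ we have $|A_i|<\alpha$. For $k'<i\le t$ we have $|A_i\cap B|<\alpha$, because $B\cap V_i=\emptyset$. Therefore $|B|<t\alpha$.

So, with probability at least $1-2/n$, the ratio is at least $\alpha/\beta\ge t/12$. Averaging fixes the instance. □

For the algorithms, let
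$$\tau_0=\max_{v\in V}\ \min_{0\le i\le m}f_i(\{v\}).$$
Clearly $\tau_0\le\mathrm{OPT}$. Giving each element to its cheapest index yields a partition of value at most $n\tau_0$. This solves the case $\tau_0=0$, so we assume $\tau_0>0$ from now on.

## 3. Heterogeneous Setting

In this section, we first prove two lemmas about a single polymatroid function. We then use the second to strengthen the Lovász relaxation of [5,8], and derive an $O(H)$-approximation algorithm.

The first lemma is a standard exchange argument. It requires one submodular minimization, which takes polynomial time [11,12].

**Lemma 2.** *Let $g$ be polymatroid, let $\lambda>0$, and let $D$ minimize $g(D)-\lambda|D|$. Then $g(D)\le\lambda n$, and $|S\setminus D|\le g(S)/\lambda$ for every $S\subseteq V$.*

**Proof.** Comparing $D$ with $\emptyset$ gives $g(D)\le\lambda|D|$. Comparing it with $D\cup S$ gives $\lambda|S\setminus D|\le g(D\cup S)-g(D)\le g(S)$. □

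Greedily building a set against which all marginal values are small is a familiar device; see, for example, [13]. Such a set may have too large a load for our purpose. The next lemma builds many sets of small load instead, so that each element has a small marginal value against one of them.

**Lemma 3.** *Let $f$ be polymatroid, let $\tau>0$, and let $U\subseteq V$ satisfy $f(\{v\})\le\tau$ for all $v\in U$. Let $q,r\ge1$ and $K\ge3$ be integers, and put $N=K^{8(r-1)}$. In time polynomial in the input size and $N$, Algorithm 1 returns one of the following:*

*(i) a set $Q\subseteq U$ of size $qKr$ such that $|Q\cap A|\le r-1$ for every $A\subseteq V$ with $f(A)\le\tau$;*

*(ii) a partition of $U$ into at most $N$ classes such that every subset $X$ of a class satisfies $f(X)\le(2q+|X|/r)\tau$.*

---

**Algorithm 1:** Classification by marginal values.

1. If $r=1$, return the single class $U$.
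2. Set $h=Kr$ and $\Gamma=\{a\in\mathbb Z_{\ge0}^h:\sum_ja_j\le2r\}$. Set $Q=\emptyset$, and $T_a=U_a=\emptyset$ for all $a\in\Gamma$.
3. For each $v\in U$ in turn:
   - If $f(v\mid T_a)\le\tau/r$ for some $a\in\Gamma$, add $v$ to $U_a$ for one such $a$.
   - Otherwise, give $v$ the label $j(v)=1+(|Q|\bmod h)$ and add it to $Q$. Add $v$ to every $T_a$ for which $f(v\mid T_a)\le a_{j(v)}\tau/r$, and to $U_a$ for one such $a$. If now $|Q|=qh$, return $Q$.
4. Return the nonempty classes $U_a$.

---

**Proof.** For $r=1$, (ii) follows from subadditivity. For $r\ge2$,
$$|\Gamma|=\binom{(K+2)r}{2r}\le\Big(\frac{e(K+2)}2\Big)^{2r}\le K^{4r}\le N,$$
which bounds the running time and the number of classes. In the second case of Step 3, any $a$ with $a_{j(v)}=r$ qualifies, so the algorithm is well defined.

Suppose that classes are returned. Each label was used at most $q$ times. Hence
$$f(T_a)\le q\sum_ja_j\tau/r\le2q\tau.$$
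The sets $T_a$ only grow, so at the end $f(v\mid T_a)\le\tau/r$ for every $v\in U_a$. For $X\subseteq U_a$, we obtain
$$f(X)\le f(T_a)+\sum_{v\in X}f(v\mid T_a)\le(2q+|X|/r)\tau.$$

Suppose that $Q$ is returned, and that some $A$ with $f(A)\le\tau$ contains $r$ elements $v_1,\dots,v_r$ of $Q$, listed in processing order. Put $\mu_t=f(v_t\mid\{v_1,\dots,v_{t-1}\})$, so that $\sum_t\mu_t\le\tau$. Define
$$a_j=\sum_{t:\,j(v_t)=j}\lceil r\mu_t/\tau\rceil\qquad(1\le j\le h).$$
Then $\sum_ja_j\le2r$, so $a\in\Gamma$.

We show by induction that every $v_t$ joins $T_a$. When $v_t$ is processed, $T_a$ contains $v_1,\dots,v_{t-1}$. Hence
$$f(v_t\mid T_a)\le\mu_t\le a_{j(v_t)}\tau/r,$$
and $v_t$ joins $T_a$. On the other hand, $v_t$ entered $Q$, so $f(v_t\mid T_a)>\tau/r$ at that moment. Thus $\mu_t>\tau/r$ for all $t$, contradicting $\sum_t\mu_t\le\tau$. □

We need three known facts.

- **Lovász extension** [14]. For $x\in[0,1]^V$, let $\hat f(x)=\int_0^1f(\{v:x(v)\ge s\})\,ds$. If $f$ is polymatroid, $\hat f$ is the maximum of the linear functions given by its greedy vectors. A maximizing vector is found by sorting $x$.
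- **Ellipsoid method** [11]. Given a strong separation oracle for a $0/1$-polytope, one can find a point of the polytope, or declare it empty, in oracle-polynomial time.
- **Assignment fact.** Suppose that each element is adjacent to at least $d>0$ machines and each machine to at most $\Delta$ elements. Then the elements can be assigned to adjacent machines in polynomial time, with at most $\lceil\Delta/d\rceil$ per machine. Indeed, spread each element evenly over its neighbors and use the integrality of flows.

Outcome (i) of Lemma 3 gives a cutting plane. We use it in the round-or-cut scheme of Carr et al. [15].

**Lemma 4.** *Let $\rho$ be an integer with $M\le\rho\le n$. In polynomial time one can find $\tau\in(0,2\,\mathrm{OPT}]$ and sets $C_0,\dots,C_m$ with $f_i(C_i)\le\rho\tau$, such that $W=V\setminus\bigcup_iC_i$ has the following property. Let $I\subseteq\{1,\dots,m\}$ omit at most $\rho/2$ of the indices $0,\dots,m$. Then any given $X\subseteq W$ can be assigned in polynomial time to the machines in $I$, with makespan*
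$$O\Big(\rho+\frac{|X|}{\rho\ell}\Big)\tau.\tag{4}$$

**Proof.** For $\tau>0$, let $P_\tau$ be the convex hull of the incidence vectors $(x_0,\dots,x_m)$ of the partitions with $f_i(A_i)\le\tau$ for all $0\le i\le m$. Put $\kappa=\lceil\log\ell\rceil$. For a rational point $x$ and an integer $p\ge1$, define
$$S_{i,p}=\Big\{v:x_i(v)\ge\frac1{4^p\rho}\Big\},\qquad K_p=8^p,\qquad q_p=\Big\lceil\frac\rho{2^p}\Big\rceil,\qquad r_p=1+\Big\lfloor\frac\ell{96p}\Big\rfloor.$$
We say that $x$ *passes* if the following conditions hold, checked in this order.

1. $x\ge0$ and $\sum_{i=0}^mx_i(v)=1$ for all $v$, and $x_i(v)=0$ whenever $f_i(\{v\})>\tau$.
2. $\hat f_i(x_i)\le\tau$ for $0\le i\le m$.
3. For $1\le i\le m$ and $1\le p\le\kappa$, Algorithm 1 returns classes when run on $f_i$ and $S_{i,p}$ with parameters $\tau,q_p,r_p,K_p$.

Since $K_p^{8(r_p-1)}\le n^{1/4}$, the test takes polynomial time, and each run produces at most $n^{1/4}$ classes.

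A failure of condition 1 or 2 gives a violated linear inequality that is valid for $P_\tau$. If condition 3 fails with a set $Q$, then
$$x_i(Q)\ge\frac{q_pK_pr_p}{4^p\rho}\ge r_p,$$
whereas every point of $P_\tau$ satisfies $x_i(Q)\le r_p-1$. In particular, every point of $P_\tau$ passes.

Run the ellipsoid method on $P_\tau$ with this test as the oracle, and stop at the first point that passes. All earlier answers are correct separating inequalities of polynomial encoding length. So in polynomial time we obtain a passing point or learn that $P_\tau=\emptyset$. Try $\tau=\tau_0,2\tau_0,4\tau_0,\dots$. Since $P_\tau\ne\emptyset$ for $\tau\ge\mathrm{OPT}$, within $O(\log n)$ trials we find a passing point $x$ with $\tau\le2\,\mathrm{OPT}$.

Let $C_i=\{v:x_i(v)\ge1/\rho\}$. By monotonicity, $f_i(C_i)\le\rho\hat f_i(x_i)\le\rho\tau$.

Now fix $I$ and $X$. For $v\in X$, every $x_i(v)$ is less than $1/\rho$, so $\sum_{i\in I}x_i(v)>1/2$. Let $d_p(v)=|\{i\in I:v\in S_{i,p}\}|$. Grouping the positive coordinates by size gives
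$$\frac12<\sum_{p\ge1}\frac{d_p(v)}{4^{p-1}\rho}.$$
Since $\sum_{p\ge1}2^{p-3}/4^{p-1}=1/2$, some $p$ satisfies $d_p(v)\ge\delta_p:=2^{p-3}\rho$. Let $X_p$ consist of the elements of $X$ for which $p$ is the least such index. We schedule these groups separately and add the resulting loads.

*Groups with $p>\kappa$.* Each of their elements has singleton load at most $\tau$ on at least $\rho\ell/4$ machines of $I$. By the assignment fact, their union can be scheduled with makespan at most $(1+4|X|/(\rho\ell))\tau$.

*A nonempty group with $p\le\kappa$.* Put $s=\lceil2|X_p|/\delta_p\rceil$, and call all machines of $I$ unused. While some class of $S_{i,p}$, for an unused machine $i$, contains $s$ unassigned elements of $X_p$, give $s$ of them to $i$ and mark $i$ as used. By Lemma 3, this machine receives load at most $(2q_p+s/r_p)\tau$.

At most $|X_p|/s\le\delta_p/2$ machines become used. Hence each remaining element belongs to $S_{i,p}$ for at least $\delta_p/2\ge\rho/8$ unused machines $i$. For each unused $i$, the set $S_{i,p}$ contains at most $n^{1/4}s$ remaining elements. The assignment fact places the remaining elements on the unused machines, with at most
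$$\lceil8n^{1/4}s/\rho\rceil\le1+s/r_p$$
elements per machine. Here we used $8n^{1/4}r_p\le M\le\rho$, which holds for large $n$. Each of these elements adds at most $\tau$ to the load. Since $r_p\ge\ell/(96p)$, the makespan of $X_p$ is at most
$$\Big(2q_p+\frac s{r_p}\Big)\tau\le\Big(\frac{2\rho}{2^p}+3+\frac{1536\,p}{2^p}\cdot\frac{|X|}{\rho\ell}\Big)\tau.$$

Summing over all groups gives makespan at most $(2\rho+3\kappa+1+3076|X|/(\rho\ell))\tau$. As $\kappa=O(\rho)$, this proves (4). □

**Theorem 3.** *For all $0\le k\le m\le n$, Algorithm 2 is a deterministic polynomial-time $O(H)$-approximation algorithm for the $k$-partial problem under the heterogeneous setting.*

---

**Algorithm 2:** Algorithm for the $k$-partial problem.

1. If $H=m$, run the $(m+1)$-approximation algorithm of [8, Theorem 2] and return its sets $R,A_1,\dots,A_k$.
2. If $k+1>\sqrt{n/\ell}$, apply Lemma 4 with $\rho=\lceil\sqrt{n/\ell}\,\rceil$. Give each $v\notin W$ to an index $i$ with $v\in C_i$. Schedule $X=W$ on $I=\{1,\dots,m\}$, and return the sets with indices $0,\dots,k$.
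3. Otherwise, apply Lemma 4 with $\rho=\lceil2((k+1)n/\ell)^{1/3}\rceil$, and put $\lambda=\rho\tau/n$.
4. For $i=0,\dots,k$, let $D_i$ minimize $f_i(D)-\lambda|D|$, and set $A_i=(C_i\cup D_i)\setminus\bigcup_{j<i}A_j$.
5. Return $(A_0,\dots,A_k)$.

---

**Proof.** The running time and the guarantee in Step 1 are immediate. In Step 2, $H=\sqrt{n/\ell}$, and the constructed partition has value
$$O\big(\rho+n/(\rho\ell)\big)\tau=O(H)\,\mathrm{OPT}.$$

In the remaining case, $m>H=((k+1)n/\ell)^{1/3}\ge k+1$ and $\rho\ge2(k+1)$. Thus Lemma 4 applies to $I=\{k+1,\dots,m\}$. By Lemmas 2 and 4, $f_i(A_i)\le2\rho\tau$ for $0\le i\le k$.

Let $(A_0^*,\dots,A_m^*)$ be an optimal partition, and define, for the analysis only,
$$X=W\cap\bigcup_{i=0}^k(A_i^*\setminus D_i).$$
By Lemma 2, $|X|\le(k+1)n\,\mathrm{OPT}/(\rho\tau)$.

Every element outside $A_0\cup\dots\cup A_k$ lies in $C_i\cup A_i^*$ for some $i\in I$, or else lies in $X$. Give the elements of the first kind to such a machine $i$, and schedule the others by Lemma 4. Each machine in $I$ then has load at most
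$$\rho\tau+\mathrm{OPT}+O\Big(\rho\tau+\frac{(k+1)n}{\rho^2\ell}\,\mathrm{OPT}\Big)=O(\rho)\,\mathrm{OPT},$$
because $\tau\le2\,\mathrm{OPT}$ and $\rho^3\ge(k+1)n/\ell$. So the output has an extension of value $O(H)\,\mathrm{OPT}$. □

The proof uses no lower bound on $\tau/\mathrm{OPT}$. This is essential, since by [3] the optimal value cannot be estimated within the ratio that we achieve for $k=0$.

## 4. Homogeneous Setting

In this section, we give a combinatorial $O(G)$-approximation algorithm for the rejection problem with a common load function $f$. One classification now serves all machines. We can therefore replace the ellipsoid method by a primal–dual procedure, of the kind used for covering with submodular costs by Iwata and Nagano [16].

Call $y\in\mathbb R_{\ge0}^V$ *feasible* if $y(S)\le\pi(S)$ for all $S$. By submodularity, the sets satisfying this with equality are closed under union. Let $F(y)$ be the largest of them. For $m>M$, put
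$$K=\lceil4u^2\rceil,\qquad q=\lceil2m/K\rceil,\qquad r=1+\Big\lfloor\frac{\log m}{8\log K}\Big\rfloor.$$
Then $K^{8(r-1)}\le m$. We also have $\log K\le3\Lambda$ and $\log m\ge\ell/4$, so $r\ge\ell/(96\Lambda)$. Consequently,
$$\frac n{mr}\le96G^2,\qquad q\le1+\frac M{2u}\le1+G.\tag{5}$$

**Theorem 4.** *For all $m\le n$, Algorithm 3 is a deterministic polynomial-time $O(G)$-approximation algorithm for the rejection problem under the homogeneous setting.*

---

**Algorithm 3:** Primal–dual algorithm for the rejection problem.

1. If $m\le M$, return a minimizer $R$ of $f(V\setminus R)+\pi(R)$, as in [8]. Otherwise set $\tau=\tau_0$.
2. Set $y=0$ and $Z=\{v:f(\{v\})>\tau\}$.
3. Run Algorithm 1 on $f$ and $U=V\setminus(Z\cup F(y))$ with parameters $\tau,q,r,K$.
4. If it returns a set $Q$, raise $y$ uniformly on $Q$ as far as feasibility permits, and go to Step 3.
5. If $\pi(V\setminus U)>3\tau$, double $\tau$ and go to Step 2.
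6. Put $\lambda=\lceil G\rceil\tau/n$, and let $D$ minimize $\pi(D)-\lambda|D|$. Return $R=(V\setminus U)\cup D$.

---

**Proof.** Step 1 has ratio $m=G$, because $L(X)\le f(X)\le mL(X)$ for all $X$. Assume $m>M$, and let $(R^*,A_1^*,\dots,A_m^*)$ be an optimal partition.

Each execution of Step 4 that raises $y$ adds an element of $Q$ to $F(y)$, and no element leaves $F(y)$. So there are at most $n$ raises for each $\tau$. The set $F(y)$ is the largest minimizer of $\pi(S)-y(S)$. The size of a raise is
$$\min\Big\{\frac{\pi(S)-y(S)}{|S\cap Q|}:S\cap Q\ne\emptyset\Big\}.$$
The discrete Newton method finds it with $O(n)$ submodular minimizations, since the integer $|S\cap Q|$ decreases from one iteration to the next until the method stops. Thus each value of $\tau$ takes polynomial time.

Suppose that $\tau\ge\mathrm{OPT}$. Then $Z\subseteq R^*$. Every returned set $Q$ has size $qKr\ge2mr$ and meets each $A_i^*$ in fewer than $r$ elements. Hence at least half of $Q$ lies in $R^*$. Summing over the raises gives $y(V)\le2y(R^*)\le2\pi(R^*)$. Therefore
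$$\pi(V\setminus U)\le\pi(Z)+y(F(y))\le3\pi(R^*)\le3\tau.$$
So the algorithm reaches Step 6 after $O(\log n)$ doublings, with $\tau\le2\,\mathrm{OPT}$.

At that point $U$ is divided into at most $m$ classes. Given a nonempty $X\subseteq U$, put $s=\lceil|X|/m\rceil$. Cut the part of $X$ in each class into pieces of size $s$ and at most one smaller piece. This produces at most $2m$ pieces. Giving each machine at most two of them shows, by Lemma 3, that
$$L(X)\le2\Big(2q+\frac sr\Big)\tau\le\Big(4q+2+\frac{2|X|}{mr}\Big)\tau.\tag{6}$$

Apply (6) to $X=R^*\setminus R\subseteq U$. Lemma 2 gives $|X|\le n\,\mathrm{OPT}/(G\tau)$ and $\pi(R)\le(3+\lceil G\rceil)\tau$. Since $V\setminus R\subseteq(V\setminus R^*)\cup X$,
$$L(V\setminus R)+\pi(R)\le\mathrm{OPT}+(4q+5+\lceil G\rceil)\tau+\frac{2n}{mrG}\,\mathrm{OPT}.$$
By (1), (5) and $\tau\le2\,\mathrm{OPT}$, the right side is $O(G)\,\mathrm{OPT}$. □

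**Corollary 1.** *Under the homogeneous setting, the optimal ratio for the $k$-partial problem with polynomially many queries is $\Theta(G)$ for every $k\le m/2$.*

**Proof.** Return the set $R$ of Algorithm 3 and leave $A_1,\dots,A_k$ empty. Merging the sets of an optimal schedule of $V\setminus R$ in pairs fits them on the other machines and at most doubles the makespan. Conversely, discarding $A_1,\dots,A_k$ from an output cannot increase its cost, so Theorem 1(a) applies. □

## 5. Conclusions and Future Work

We have separated the two decisions in SLB with submodular penalties. In the value-oracle model, and in the worst case over $m$, choosing the rejected set has optimal ratio $\Theta((n/\log n)^{1/3})$. This holds already for identical matroid rank loads and equal linear penalties. Under the heterogeneous setting, announcing $k$ machines as well multiplies this ratio by $\Theta((k+1)^{1/3})$, until it reaches the ratio $\Theta(\sqrt{n/\log n})$ of the complete problem. Under the homogeneous setting, half of the machines can be announced at a constant-factor loss.

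Two questions remain. The first is the optimal homogeneous ratio for $m/2<k<m$. The second concerns a stronger oracle: under the homogeneous setting, how well can the rejected set be chosen if the algorithm may request an optimal schedule of any subset of $V$? Such schedules would reveal the hidden structure in Theorem 1, so a lower bound would need a different construction.
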